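\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{examplectd}{Example 1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Multi-Dimensional Differential Privacy via\\ Budget Uncertainty Sets}}
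\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy is commonly enforced by adding noise to a query, and one would like to add as little as possible. For scalar queries, optimal $(\eps,\delta)$-private noise can be approximated by linear programs, and truncated Laplace noise is asymptotically optimal as $\eps,\delta\to0$. For vector queries, the linear programs grow exponentially with the dimension, and the guarantees known for general sensitivity sets lose logarithmic factors.

We determine asymptotically optimal noise for every dimension $d$ and every compact sensitivity set, when noise is measured by its convex entropy, that is, its least expected loss among normalized convex losses. The noise is log-concave, its level sets are images of budget uncertainty sets, and its parameters solve a concave program. For $0<\eps\le1$ and $0<\delta\le\delta_0$, where $\delta_0$ is a universal constant, its scale is within a factor $1+O((\eps+\delta)^{1/3})$ of that of the best additive noise. The factor is uniform in $d$, the sensitivity set and the ratio $\delta/\eps$. If also $\delta\le\eps$, the optimal scale is determined up to constants by the largest volume of an inscribed polytope with about $d\eps/\delta$ vertices. For $\eps\le1$ and $\delta\le\delta_0$, the same noise minimizes the mean squared error up to a universal constant whenever the sensitivity set has an irreducible orthogonal symmetry group. Without symmetry, we characterize the optimal mean squared error within a factor $O(\log^2 (2d))$ that does not depend on $\delta$.
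\end{abstract}

\section{Introduction}

Statistics about individuals are rarely published one at a time. A table or a gradient consists of many numbers, and one person can affect several of them. Differential privacy (DP; \citealp{DMNS06,DKMMN06}) limits what the release as a whole reveals. A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private if
\[
\mathbb P[\mathcal A(D)\in A]\le e^\eps\,\mathbb P[\mathcal A(D')\in A]+\delta
\]
for all events $A$ and all neighboring databases $D,D'$.

We consider algorithms that answer a query $f$ with values in $\R^d$ by returning $f(D)+X$, where the law of the noise $X$ does not depend on $D$. Privacy then depends on $f$ only through the \emph{sensitivity set} $S$, which collects the differences $f(D')-f(D)$ over neighboring databases.

\begin{example}
A survey with a known number of respondents offers three answers, and $f$ reports how often the first two were chosen. If one respondent changes her answer, then $f$ moves by an element of $S=\{\pm(1,0),\pm(0,1),\pm(1,-1)\}$.
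\end{example}

The scalar case has been studied in depth. Staircase noise is optimal for $\delta=0$ \citep{GV14}, and truncated Laplace noise is asymptotically optimal as $\eps,\delta\to0$ \citep{GDGK20}. \citet{SLW25} treat arbitrary $\eps,\delta>0$. They cast the choice of noise as a distributionally robust optimization problem, prove strong duality, and approximate the optimum by linear programs. \citet{LSW26} subsequently study Gaussian mixtures. The linear programs discretize the noise, so their size is exponential in $d$. \citet{SLW25} leave the multi-dimensional problem open, and they suggest that the uncertainty sets of \citet{BS04} might help to avoid this growth.

For vector queries and $\delta=0$, \citet{HT10} introduce the $K$-norm mechanism, whose density is proportional to $\exp(-\eps\|x\|_K)$ with $K=\conv S$. They also bound the error of every mechanism from below in terms of the volume of $K$. Refinements approximate the optimal mean squared error within $O(\log^2d)$ \citep{BDKT12}. \citet{AS21} compare norm-based mechanisms by volume and entropy.

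For $\delta>0$, the general theory is built on correlated Gaussian noise \citep{NTZ13}. For small privacy parameters, its mean squared error is within $O(\log(1/\delta))$ of the optimum \citep{ENU20,NT23}, and Gaussian noise loses this factor already for $d=1$. The correct dependence on $\delta$ is known for particular families of queries \citep{SU16,LT24}, and \citet{WBP26} prove an asymptotic optimality result for Gaussian noise under Euclidean sensitivity in high dimension. We are not aware of a published counterpart of truncated Laplace noise for a general set $S$, that is, of noise that attains a lower bound with the correct constant.

We construct such a counterpart. If $S=\{\pm v_1,\dots,\pm v_M\}$, its density is proportional to $e^{-\eps\psi(x)}$, where
\begin{equation}\label{eq:finite}
\psi(x)=\min\Big\{\sum_{i=1}^M|t_i| \;:\; \sum_{i=1}^Mt_iv_i=x,\ \ |t_i|\le A_i\ \ \forall i\Big\}.
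\end{equation}
Thus $\psi(x)$ is the least fractional number of record changes that move the query by $x$, when change $i$ may be used at most $A_i$ times. The sublevel sets of $\psi$ are linear images of budget uncertainty sets, and we call this distribution \emph{budget noise}. The capacities $A_i$ maximize the logarithm of the normalizing constant minus a charge of $\delta$ per unit of capacity in each direction. We measure noise by its \emph{scale} $\exp(\HH/d)$, where $\HH$ is the convex entropy of Section~\ref{sec:problem}. For log-concave noise, $\HH$ is the differential entropy.

\begin{examplectd}[cont'd]
Let $\delta=\eps/8$ and $\eps\to0$. To leading order, the scale is $6.66/\eps$ for the $K$-norm mechanism, $5.82/\eps$ for two truncated Laplace noises with parameters $(\eps/2,\delta/2)$, and $3.83/\eps$ for the best correlated Gaussian. Budget noise achieves $3.39/\eps$, and no additive noise has a smaller leading constant.
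\end{examplectd}

We prove three groups of results.
\begin{enumerate}[(i)]
\item We solve a differential version of the noise design problem exactly, for all $d$, $S$ and $\eps,\delta>0$. The optimal budget noise also serves as the certificate of its own optimality (Theorem~\ref{thm:duality}).
\item For $\eps\le1$ and $\delta$ below a universal constant $\delta_0$, budget noise has the least scale among all $(\eps,\delta)$-private additive noises, up to a factor $1+O((\eps+\delta)^{1/3})$ that is independent of $d$ and $S$ (Theorem~\ref{thm:main}). The competing noise need not have a density, and $S$ need not be convex. For $\delta\le\eps$, we evaluate the scale of budget noise up to a constant factor (Theorem~\ref{thm:polytope}).
\item For $\eps\le1$ and $\delta\le\delta_0$, we determine the optimal mean squared error within a constant factor if $S$ has an irreducible orthogonal symmetry group, and within $O(\log^2(2d))$ in general (Theorem~\ref{thm:mse}). Neither factor depends on $\delta$.
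\end{enumerate}
The sharp constant concerns convex entropy in the high-privacy limit. We do not claim it for an arbitrary prescribed loss or for fixed $\eps$.

Several of our tools are borrowed. Weak duality is a logarithmic Sobolev inequality in the spirit of \citet{G03}, which we prove by the transport method of \citet{CNV04}. Our dual problem is a constrained relative of the variational problem for moment measures \citep{CK15}. The passage from finite shifts to derivatives uses the identity behind the inequality of \citet{M27}. The results on squared error rely on the slicing theorem of \citet{KL25}.

Section~\ref{sec:main} states the problem and establishes the optimality of budget noise. Section~\ref{sec:dual} discusses the solution and the value of the dual problem, Section~\ref{sec:mse} treats quadratic loss, and Section~\ref{sec:conclusions} concludes. The proofs are in the e-companion.

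\textbf{Notation.} We write $|x|$ for the Euclidean norm, $\pi_E$ for the orthogonal projection onto a subspace $E$, $\partial_v$ for the derivative along $v$, and $\iota_v$ for the unit point mass at $v$. The finite non-negative Borel measures on $S$ form the set $\mathcal M_+(S)$. Differential entropy is denoted by $h$, and logarithms are natural. We identify a random vector with its law. The letter $C$ denotes universal constants that may differ between occurrences.

\section{Multi-Dimensional Noise Optimization}\label{sec:main}

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:diff} solves a version in which shifts are replaced with derivatives, and Section~\ref{sec:finite} shows that this replacement changes the optimal value very little.

\subsection{The Noise Optimization Problem}\label{sec:problem}

The following assumption is in force throughout.

\begin{assumption}[Sensitivity Set]
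The set $S\subseteq\R^d$ is compact, satisfies $S=-S$ and spans $\R^d$.
\end{assumption}

The assumption allows finite sets as well as convex bodies. A noise $X\sim\gamma$ is \emph{$(\eps,\delta)$-private} if $\gamma(A)\le e^\eps\gamma(A-v)+\delta$ for all $v\in S$ and all Borel sets $A$. Since $S=-S$, this is equivalent to
\begin{equation}\label{eq:private}
\E u(X+v)\le e^\eps\,\E u(X)+\delta\qquad\forall v\in S,\ \forall u:\R^d\to[0,1]\text{ Borel}.
\end{equation}

We call a loss $c:\R^d\to(-\infty,\infty]$ \emph{normalized} if it is convex and lower semicontinuous and satisfies $\int e^{-c(x)}\dd x=1$. Any lower semicontinuous convex loss with $0<\int e^{-c}<\infty$ becomes normalized after adding a constant. A normalized loss is bounded below and grows at least linearly.

\begin{definition}
The \emph{convex entropy} of $\gamma$ is $\HH(\gamma)=\inf\{\int c\dd\gamma : c\text{ normalized}\}$. Its \emph{scale} is $\exp(\HH(\gamma)/d)$.
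\end{definition}

Up to sign, $\HH$ is the functional that defines log-concave approximation in statistics \citep{DSS11}. By Gibbs' inequality, $\HH(\gamma)=h(\gamma)$ if $\gamma$ has a log-concave density. Differential entropy itself is unsuitable as an objective, since private noise may have an atom of mass $\delta$. Multiplying the noise by $t>0$ multiplies its scale by $t$. We study the problem
\begin{equation}\tag{P}
\PP(\eps,\delta)=\inf\{\HH(\gamma) : \gamma\text{ is }(\eps,\delta)\text{-private}\}.
\end{equation}
This is the multi-dimensional analog of the problem of \citet{SLW25}, with an additional minimization over normalized losses. A lower bound on $\PP$ therefore applies to all of these losses at once. Quadratic losses, and the losses $t\|x\|+\log(d!/t^d)$ combined with $d!\le e\sqrt d\,(d/e)^d$, give
\begin{equation}\label{eq:compare}
\HH(X)\le\tfrac12\log\det(2\pi e\Cov X)\qquad\text{and}\qquad \HH(X)\le d\log\E\|X\|+1+\tfrac12\log d
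\end{equation}
for every norm whose unit ball has volume $1$.

\subsection{A Differential Problem and Its Dual}\label{sec:diff}

For small $\eps$ and $\delta$, it is natural to expand both sides of~\eqref{eq:private} to first order.

\begin{definition}
A noise $X$ is \emph{$(\eps,\delta)$-smooth} if $\E\,\partial_vu(X)\le\eps\,\E u(X)+\delta$ for all $v\in S$ and all continuously differentiable $u:\R^d\to[0,1]$ with bounded gradient.
\end{definition}

\begin{observation}\label{obs:smooth}
Let $X$ be $(\eps,\delta)$-smooth with $\eps,\delta>0$.
\begin{enumerate}[(a)]
\item If $X'$ is independent of $X$, then $X+X'$ is $(\eps,\delta)$-smooth. For $t>0$, the noise $tX$ is $(\eps/t,\delta/t)$-smooth. For a subspace $E$, the noise $\pi_EX$ is $(\eps,\delta)$-smooth for $\pi_ES$.
\item $X$ is $(\eps,\delta(e^\eps-1)/\eps)$-private.
\end{enumerate}
\end{observation}

To extend~\eqref{eq:finite} to general sets $S$, we describe the capacities by a measure $\lambda\in\mathcal M_+(S)$ and put
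\[
\psi_\lambda(x)=\min\Big\{\mu(S) : 0\le\mu\le\lambda,\ \int_S v\dd\mu(v)=x\Big\},\qquad Z(\lambda)=\int_{\R^d}e^{-\eps\psi_\lambda(x)}\dd x,
\]
where $\psi_\lambda(x)=\infty$ if no $\mu$ is feasible. If $Z(\lambda)>0$, the \emph{budget noise} $\gamma_\lambda$ is the distribution with density $e^{-\eps\psi_\lambda}/Z(\lambda)$. It is log-concave and has bounded support. Our dual problem is
\begin{equation}\tag{D}\label{eq:D}
\DD(\eps,\delta)=\sup_{\lambda\in\mathcal M_+(S)}\ J(\lambda),\qquad J(\lambda)=d+\log Z(\lambda)-\delta\,\lambda(S).
\end{equation}

\begin{lemma}\label{lem:dual}
Let $\eps,\delta>0$. The function $J$ is concave, and it has a maximizer that is invariant under all linear maps of $S$ onto itself. The value $\DD$ is finite and non-increasing in both arguments, and $\DD(t\eps,t\delta)=\DD(\eps,\delta)-d\log t$ for $t>0$.
\end{lemma}

Every choice of capacities yields a lower bound.

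\begin{proposition}[Weak Duality]\label{prop:weak}
If $X$ is $(\eps,\delta)$-smooth, then $\HH(X)\ge J(\lambda)$ for all $\lambda\in\mathcal M_+(S)$.
\end{proposition}

Since $\HH$ is concave, its minimization is not a convex problem, and one might expect a duality gap. There is none.

\begin{theorem}[Strong Duality]\label{thm:duality}
Let $\eps,\delta>0$, and let $\lambda$ maximize~\eqref{eq:D}. Then $\gamma_\lambda$ is $(\eps,\delta)$-smooth, and
\[
\HH(\gamma_\lambda)=\DD(\eps,\delta)=\min\{\HH(\gamma):\gamma\text{ is }(\eps,\delta)\text{-smooth}\}.
\]
\end{theorem}

The reason for feasibility is simple. If we add capacity $t$ at $v$, the new unnormalized density dominates both the old one and $e^{-\eps t}$ times its shift by $tv$. The relative growth of $Z$ therefore bounds the privacy violation in direction $v$. At an optimum, the growth of $\log Z$ cannot exceed its price $\delta t$.

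\subsection{Optimality under $(\eps,\delta)$-Differential Privacy}\label{sec:finite}

Private noise need not be smooth. It can have atoms, and for a counting query it can be supported on a lattice. The next result turns it into smooth noise by combining independent copies, at a cost that does not depend on $d$ or $S$.

\begin{proposition}\label{prop:linear}
There are universal constants $C,\delta_0>0$ with the following property. For $0<\eps\le1$ and $0<\delta\le\delta_0$, there are weights $w_i\ge0$ with $\sum_iw_i\le1+C(\eps+\delta)^{1/3}$ such that $\sum_iw_iX_i$ is $(\eps,\delta)$-smooth whenever $X_1,X_2,\dots$ are independent copies of an $(\eps,\delta)$-private noise with finite mean.
\end{proposition}

From now on, $\gamma^\star$ denotes the budget noise of an invariant maximizer of~\eqref{eq:D} for the parameters $(\eps,\delta\eps/(e^\eps-1))$. Our main result is the following.

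\begin{theorem}\label{thm:main}
The noise $\gamma^\star$ is $(\eps,\delta)$-private for all $\eps,\delta>0$. If $\eps\le1$ and $\delta\le\delta_0$, then
\[
\DD(\eps,\delta)-Cd\,(\eps+\delta)^{1/3}\;\le\;\PP(\eps,\delta)\;\le\;\HH(\gamma^\star)\;\le\;\DD(\eps,\delta)+d\eps.
\]
In this range, the scale of $\gamma^\star$ is at most $1+C(\eps+\delta)^{1/3}$ times the scale of any $(\eps,\delta)$-private noise.
\end{theorem}

In high dimension, the scale is also the least expected error that can be achieved in a norm of prescribed volume.

\begin{corollary}\label{cor:norm}
Let $0<\eps\le1$ and $0<\delta\le\delta_0$, and put $\rho=C((\eps+\delta)^{1/3}+d^{-1/3})$. Every $(\eps,\delta)$-private noise satisfies $\E\|X\|\ge e^{-\rho}e^{\DD(\eps,\delta)/d}$ for every norm whose unit ball has volume $1$. For one such norm, $X\sim\gamma^\star$ satisfies $\E\|X\|\le e^{\rho}e^{\DD(\eps,\delta)/d}$.
\end{corollary}

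If the query range is unbounded, letting the noise depend on the query value does not improve the worst case. The averaging argument is standard (cf.\ \citealp{BDKT12,ENU20}).

\begin{observation}\label{obs:dependent}
Let $\Phi=\R^d$, or let $\Phi$ be the group generated by a finite set $S$. Suppose that a kernel satisfies $\gamma(A\mid\phi)\le e^\eps\gamma(A-v\mid\phi+v)+\delta$ for all $\phi\in\Phi$, $v\in S$ and Borel sets $A$, where $0<\eps<1$ and $0<\delta\le\delta_0$. Then every normalized loss satisfies
\[
\sup_{\phi\in\Phi}\int c(x)\dd\gamma(x\mid\phi)\ge\DD(\eps,\delta)-Cd\,(\eps+\delta)^{1/3}.
\]
\end{observation}

\section{Solution of the Dual Problem}\label{sec:dual}

We first solve~\eqref{eq:D} in two cases and show that inexact solutions are usable. We then estimate its value for every $S$.

\subsection{Exact and Inexact Solutions}

If the linear symmetries of $S$ act transitively on $S$, then Lemma~\ref{lem:dual} reduces~\eqref{eq:D} to a single variable. For $S=\{\pm1\}$ and capacity $A$ in each direction, we have $Z=2(1-e^{-\eps A})/\eps$, and the maximizer satisfies $e^{\eps A}=1+\eps/(2\delta)$. Hence $\gamma^\star$ is Laplace noise truncated at $\eps^{-1}\log(1+(e^\eps-1)/(2\delta))$. This is exactly the mechanism of \citet{GDGK20}.

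\begin{examplectd}[cont'd]
Write $S=\{\pm v_1,\pm v_2,\pm v_3\}$ with $v_1+v_2+v_3=0$, give each direction capacity $A$, and put $q=e^{-\eps A}$. The support of the noise is a hexagon tiled by twelve parallelograms, each parametrized by $(s,t)\in[0,A]^2$ with unit Jacobian. Six have the form $sv_i-tv_j$ with $i\ne j$, and there $\psi_\lambda=s+t$. The other six have the form $\pm(Av_i-sv_j-tv_k)$ with distinct $i,j,k$, and there $\psi_\lambda=A+s+t$. Therefore
\[
Z=\frac{6(1-q)^2(1+q)}{\eps^2},\qquad\text{and the maximizer solves}\quad\frac{q+3q^2}{1-q^2}=\frac{6\delta}{\eps}.
\]
For $\delta=\eps/8$, we obtain $q=1/3$ and $e^{\DD/2}=e\sqrt{32/9}\cdot3^{-3/8}/\eps\approx3.39/\eps$.

The other constants in the introduction are $e\sqrt6$ for the $K$-norm mechanism, $3.2e\cdot5^{-1/4}$ for truncated Laplace noise, and $\sqrt{2\pi e}\,(4/3)^{1/4}x$ for Gaussian noise. Here $x\approx0.862$ solves $\E(G/x-1)_+=1/8$ for a standard normal $G$.
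\end{examplectd}

For a general finite set $S$, problem~\eqref{eq:D} is a concave program in $|S|$ variables. Evaluating $\psi_\lambda$ is a linear program, and $Z(\lambda)$ is the integral of a log-concave function. No discretization of $\R^d$ enters the formulation. We do not analyze running times, but we record that an approximate solution suffices.

\begin{proposition}\label{prop:inexact}
If $J(\lambda)\ge\DD(\eps,\delta)-\xi$ with $0<\xi\le1/4$, then $\gamma_\lambda$ is $(\eps,e^\eps(e^{\delta+\xi}-1))$-private and $\HH(\gamma_\lambda)\le\DD(\eps,\delta)+2\sqrt{d\xi}$.
\end{proposition}

\subsection{An Estimate via Inscribed Polytopes}

For $N\ge d$, let $\vol_N(S)$ be the largest volume of $\conv\{\pm v_1,\dots,\pm v_N\}$ over $v_1,\dots,v_N\in S$.

\begin{theorem}\label{thm:polytope}
Let $0<\delta\le\eps$ and $N=d+\lfloor d\eps/\delta\rfloor$. Then
\[
\frac1{13}\cdot\frac e\eps\,\big(d!\,\vol_N(S)\big)^{1/d}\;\le\;e^{\DD(\eps,\delta)/d}\;\le\;\frac e\eps\,\big(d!\,\vol_N(S)\big)^{1/d}.
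\]
\end{theorem}

Together with Corollary~\ref{cor:norm}, this extends the volume bound of \citet{HT10} to $\delta>0$: the body $\conv S$ is replaced with its largest inscribed symmetric polytope with at most $2N$ vertices.

For $S=\{\pm e_1,\dots,\pm e_d\}$, the scale has order $1/\eps$ for all $\delta\le\eps$. For the Euclidean unit sphere, $d\cdot\vol_N(S)^{1/d}$ has order $\min\{d,\log(2N/d)\}^{1/2}$ \citep{BF88,Gl88}. The scale then has order $\min\{d,\log(2\eps/\delta)\}^{1/2}/\eps$. The familiar factor $\sqrt{\log(1/\delta)}$ thus reflects how the volume of inscribed polytopes grows with their number of vertices.

\section{Quadratic Loss}\label{sec:mse}

Let $\mathrm{MSE}(\eps,\delta)$ be the infimum of $\E|X|^2$ over all $(\eps,\delta)$-private noises. Squared error can be dominated by a few directions, whereas entropy weighs all directions equally. We therefore apply our bound to projections, as \citet{HT10} and \citet{BDKT12} do for $\delta=0$.

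For a subspace $E$ of dimension $k\ge1$, let $\DD_E$ be the value of~\eqref{eq:D} for the set $\pi_ES$ in the space $E$. Put $V(E)=k\exp(2\DD_E/k)$, and let $V^\star$ be the supremum of $\sum_jV(E_j)$ over all families of mutually orthogonal subspaces.

\begin{theorem}\label{thm:mse}
Let $0<\eps\le1$ and $0<\delta\le\delta_0$.
\begin{enumerate}[(a)]
\item Every $(\eps,\delta)$-private $\gamma$ with finite second moment satisfies $(\det\Cov\gamma^\star)^{1/d}\le C(\det\Cov\gamma)^{1/d}$.
\item If $S$ is invariant under a group of orthogonal maps whose only invariant subspaces are $\{0\}$ and $\R^d$, then $\int|x|^2\dd\gamma^\star\le C\cdot\mathrm{MSE}(\eps,\delta)$.
\item For every $S$, we have $V^\star/C\le\mathrm{MSE}(\eps,\delta)\le C\log^2(2d)\,V^\star$.
\end{enumerate}
\end{theorem}

Part~(b) covers all sets that are invariant under permutations and sign changes of the coordinates. It also covers histograms under replacement of a record, viewed in the hyperplane of zero sum. The upper bound in part~(c) is an existence statement, and the noise that attains it need not be $\gamma^\star$.

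\section{Conclusions}\label{sec:conclusions}

Under convex entropy, the multi-dimensional noise design problem has an asymptotically exact solution as $\eps,\delta\to0$. In the dual, $\eps$ is the cost of using a record change and $\delta$ is the price of the capacity to use it. The resulting noise reduces to truncated Laplace noise on the line, and it confirms the suggestion of \citet{SLW25} that uncertainty sets are useful for vector queries.

Three questions remain open. We do not know an explicit noise whose mean squared error is within a constant factor of the optimum for every $S$. We have not tried to optimize the exponent $1/3$ in Theorem~\ref{thm:main}. Finally, our lower bounds do not cover $\eps>1$, where the scalar results of \citet{GV14} and \citet{SLW25} show that stepped and multimodal noise can bring large gains.

\newpage
\appendix
\begin{center}\Large\textbf{E-Companion}\end{center}

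\section{Proofs of Section~\ref{sec:main}}

A \emph{test function} is a continuously differentiable $u:\R^d\to[0,1]$ with bounded gradient.

\subsection{Proof of Observation~\ref{obs:smooth}}

For~(a), apply the definition to $u(\cdot+x')$, $u(t\,\cdot)$ and $u\circ\pi_E$, and in the first case average over $x'\sim X'$. For~(b), let $u$ be a test function and $m(t)=\E u(X+tv)$. Then $m'\le\eps m+\delta$, so $m(1)\le e^\eps m(0)+\delta(e^\eps-1)/\eps$. This extends to Borel functions with values in $[0,1]$ by approximation in $L^1$ of the sum of the laws of $X$ and $X+v$. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

The constraints that define $\psi_\lambda(x)$ are linear in $(\mu,\lambda,x)$, and they are preserved under weak limits. Bounded subsets of $\mathcal M_+(S)$ are weakly relatively compact. Hence the minimum is attained whenever it is feasible, and $(\lambda,x)\mapsto\psi_\lambda(x)$ is jointly convex and lower semicontinuous. The Pr\'ekopa--Leindler inequality now shows that $\log Z$ is concave.

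Let $R=\max_{v\in S}|v|$. The function $e^{-\eps\psi_\lambda}$ is at most $1$, and it vanishes outside the ball of radius $R\lambda(S)$. Thus $J(\lambda)\to-\infty$ as $\lambda(S)\to\infty$, and $J$ is upper semicontinuous by Fatou's lemma. Since $S$ spans $\R^d$, some $\lambda$ has $Z(\lambda)>0$. The maximizers therefore form a non-empty, convex and weakly compact set.

The linear maps of $S$ onto itself form a compact group. They have determinant $\pm1$ and thus preserve $J$. Averaging a maximizer over this group gives an invariant maximizer.

Monotonicity is immediate. The scaling identity follows from $\psi_{\lambda/t}(x)=\psi_\lambda(tx)/t$. \qed

\subsection{Proof of Proposition~\ref{prop:weak}}

We use the following facts \citep{Br91,Mc97}. For probability densities $p$ and $g$ on $\R^d$, there is a convex function $\varphi$ whose gradient transports $p$ to $g$. It satisfies $p=g(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere on $\{p>0\}$, where $\nabla^2\varphi$ is the Hessian in the sense of Alexandrov. If $g$ has bounded support, then $\varphi$ can be taken Lipschitz on $\R^d$. The distributional Laplacian of $\varphi$ is a non-negative measure with absolutely continuous part $\tr\nabla^2\varphi$.

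We may assume that $Z(\lambda)>0$. Let $g$ be the density of $\gamma_\lambda$, so that
\begin{equation}\label{eq:entropy}
h(g)=\log Z(\lambda)+\eps\int\psi_\lambda\,g.
\end{equation}

Suppose first that $X$ has a finite mean and a bounded $C^\infty$ density $p$ with $\nabla p\in L^1$. Then $h(p)$ is finite. Integrating by parts in the definition of smoothness and approximating an indicator function, we obtain
\begin{equation}\label{eq:density}
\int(-\partial_vp-\eps p)_+\le\delta\qquad\forall v\in S.
\end{equation}
Since $\log\det M\le\tr M-d$ for positive semidefinite $M$,
\begin{equation}\label{eq:transport}
h(g)-h(p)=\int p\log\det\nabla^2\varphi\le\int p\,\tr\nabla^2\varphi-d\le-\int\langle\nabla\varphi,\nabla p\rangle-d.
\end{equation}
For the last step, test the distributional Laplacian against $\chi(x/n)p(x)$, where $\chi$ is a smooth cutoff that equals $1$ near the origin, and let $n\to\infty$. The limit is justified because $\nabla\varphi$ is bounded and $p,\nabla p\in L^1$.

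For almost every $x$ with $p(x)>0$, the point $z=\nabla\varphi(x)$ satisfies $\psi_\lambda(z)<\infty$. If $\mu$ attains $\psi_\lambda(z)$, then at $x$ we have
\[
-\langle z,\nabla p\rangle=\eps p\,\mu(S)+\int_S(-\partial_vp-\eps p)\dd\mu(v)\le\eps p\,\psi_\lambda(z)+\int_S(-\partial_vp-\eps p)_+\dd\lambda(v).
\]
Moreover, $\nabla p=0$ wherever $p=0$. Integrating over $x$ and using~\eqref{eq:density} gives
\[
-\int\langle\nabla\varphi,\nabla p\rangle\le\eps\int\psi_\lambda\, g+\delta\lambda(S).
\]
With~\eqref{eq:entropy} and~\eqref{eq:transport}, this shows that $h(p)\ge J(\lambda)$.

Now let $X$ be any $(\eps,\delta)$-smooth noise, and let $c$ be normalized with $\E c(X)<\infty$. Then $X$ has a finite mean. Let $U$ be independent of $X$, with a $C^\infty$ density that is compactly supported in the interior of $\{c<\infty\}$. For $s\in(0,1)$, the previous case applies to $X+sU/(1-s)$. Gibbs' inequality and the convexity of $c$ yield
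\[
J(\lambda)+d\log(1-s)\le h\big((1-s)X+sU\big)\le(1-s)\E c(X)+s\,\E c(U).
\]
Letting $s\to0$ gives $J(\lambda)\le\E c(X)$. \qed

\subsection{Proof of Theorem~\ref{thm:duality}}

For later use, suppose only that $J(\lambda)\ge\DD(\eps,\delta)-\xi$ with $\xi\ge0$. Let $X\sim\gamma_\lambda$ have density $g$, and fix $v\in S$ and $t>0$. If $0\le\mu\le\lambda$, then both $\mu$ and $\mu+t\iota_v$ are bounded by $\lambda+t\iota_v$. Hence
\[
\psi_{\lambda+t\iota_v}(x)\le\min\{\psi_\lambda(x),\ \psi_\lambda(x-tv)+t\}.
\]
Since $J(\lambda+t\iota_v)\le J(\lambda)+\xi$, it follows that
\[
1+\int\big(e^{-\eps t}g(x-tv)-g(x)\big)_+\dd x\le\frac{Z(\lambda+t\iota_v)}{Z(\lambda)}\le e^{\delta t+\xi}.
\]
Thus every Borel function $u:\R^d\to[0,1]$ satisfies
\begin{equation}\label{eq:shift}
e^{-\eps t}\,\E u(X+tv)-\E u(X)\le e^{\delta t+\xi}-1.
\end{equation}
Take $\xi=0$ and a test function $u$, divide by $t$, and let $t\to0$. This shows that $X$ is $(\eps,\delta)$-smooth.

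Next, $\psi_{t\lambda}(x)=t\psi_\lambda(x/t)$ implies
\begin{equation}\label{eq:dilate}
J(t\lambda)=d+d\log t+\log\int e^{-t\eps\psi_\lambda}-t\delta\lambda(S).
\end{equation}
This is a smooth function of $t>0$, because $\psi_\lambda$ is bounded on its bounded domain. At a maximizer, its derivative vanishes at $t=1$, so $\eps\,\E\psi_\lambda(X)=d-\delta\lambda(S)$. By~\eqref{eq:entropy} and log-concavity, $\HH(\gamma_\lambda)=h(g)=J(\lambda)$. Proposition~\ref{prop:weak} shows that no smooth noise has a smaller value. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}

The proof rests on a product rule for difference operators. Let $\tau_xu=u(\cdot+x)$, and let $L$ be a finite linear combination of such translations. We say that $L$ is \emph{$(a,b)$-bounded under $X$} if
\[
|\E\,Lu(X)|\le a\,\E|u(X)|+b\,\|u\|_\infty\qquad\text{for all bounded Borel functions }u.
\]

\begin{lemma}\label{lem:product}
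\begin{enumerate}[(a)]
\item Let $X_1,X_2$ be independent, and let $L_i$ be $(a_i,b_i)$-bounded under $X_i$. Then $L_1L_2$ is $(a_1a_2,\ a_1b_2+b_1a_2+b_1b_2)$-bounded under $X_1+X_2$. In particular, taking $L_2=I$ shows that adding independent noise preserves any bound.
\item Let $X$ be $(\eps,\delta)$-private for $\{\pm v\}$, and let $s,t\in\R$. Then $sI+t\tau_v$ is $(\max_\pm|s+te^{\pm\eps}|,\ 2|t|\delta)$-bounded under $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~(a), put $w(x)=\E\,L_2u(x+X_2)$. Then $|w(x)|\le a_2\E|u(x+X_2)|+b_2\|u\|_\infty$. Apply the bound for $L_1$ to $w$.

For~(b), the laws $\gamma$ of $X$ and $\gamma_v$ of $X+v$ satisfy $e^{-\eps}\gamma-\nu_1\le\gamma_v\le e^\eps\gamma+\nu_2$ for non-negative measures $\nu_1,\nu_2$ of mass at most $\delta$. Hence $|s\gamma+t\gamma_v|\le\max_\pm|s+te^{\pm\eps}|\,\gamma+|t|(\nu_1+\nu_2)$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:linear}.} Let $X$ be $(\eps,\delta)$-private with finite mean. Fix $v\in S$, and put $\Delta_j=\tau_{2^{-j}v}-I$ for $j\in\mathbb Z$. These operators satisfy
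\begin{equation}\label{eq:halving}
\Delta_{j-1}=2\Delta_j+\Delta_j^2.
\end{equation}
None of the weights chosen below depends on $v$.

Let $a=e^\eps-1$, $b=2\delta$ and $\eta=2a+b$. Write $[L]_W$ for the least $t\ge0$ such that $L$ is $(ta/\eta,tb/\eta)$-bounded under $W$. This quantity is subadditive and absolutely homogeneous in $L$. Lemma~\ref{lem:product} gives
\[
[\Delta_0]_X\le\eta,\qquad[L]_{W_1+W_2}\le[L]_{W_1},\qquad[L_1L_2]_{W_1+W_2}\le[L_1]_{W_1}[L_2]_{W_2}
\]
for independent $W_1,W_2$. Steps~1 and~2 assume that $\eta\le1/4$, and Step~3 removes this assumption.

\emph{Step 1: small shifts.} Let $Y_0$ be a copy of $X$. For $j\ge1$, let $Y_j-Y_{j-1}$ be $2^{-j}$ times a sum of $j+2$ new independent copies. The weights sum to $1+\sum_{j\ge1}(j+2)2^{-j}=5$, so $Y=\lim_jY_j$ exists almost surely. By~\eqref{eq:halving},
\[
\Delta_j=\tfrac12\Delta_{j-1}\sum_{i=0}^j(-\Delta_j/2)^i+\Delta_j(-\Delta_j/2)^{j+1}.
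\]
In each term on the right, assign $\Delta_{j-1}$ to $Y_{j-1}$ and each factor $\Delta_j$ to a different new copy of $2^{-j}X$. Since $[\Delta_j]_{2^{-j}X}\le\eta$, the numbers $\alpha_j=[\Delta_j]_{Y_j}$ satisfy
\[
\alpha_j\le\frac{\alpha_{j-1}}{2-\eta}+\eta\,(\eta/2)^{j+1}\le\tfrac47\alpha_{j-1}+\eta\,8^{-j-1}.
\]
As $\alpha_0\le\eta$ and $8^{-j-1}\le\frac17(2/3)^j$, induction gives
\begin{equation}\label{eq:fine}
[\Delta_j]_Y\le\alpha_j\le\eta\,(2/3)^j\qquad\forall j\ge0.
\end{equation}
Iterating~\eqref{eq:private} shows that $X$ is $(n\eps,n\delta e^{n\eps})$-private for $\{\pm nv\}$. If $n\eps\le1/2$, then $e^{n\eps}-1\le2na$ and $e^{n\eps}\le2$. Lemma~\ref{lem:product} therefore gives
\begin{equation}\label{eq:coarse}
[\Delta_{-j}]_Y\le2^{j+1}\eta\qquad\text{whenever }j\ge0\text{ and }2^j\eps\le1/2.
\end{equation}

\emph{Step 2: derivatives.} Choose an integer $m\ge0$ such that $r=2^{-m}$ lies in $[\eta^{1/3},2\eta^{1/3})$. Then $2^m\eps\le1/2$. Put $W=X+rY+rY'$, where $Y'$ is a copy of $Y$ and the three summands are independent. Telescoping~\eqref{eq:halving} yields
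\[
2^n\Delta_n=\Delta_0-R_n,\qquad R_n=\sum_{j=1}^n2^{j-1}\Delta_j^2.
\]
Assign the two factors of $\Delta_j^2$ to $rY$ and $rY'$, and note that $[\Delta_j]_{rY}=[\Delta_{j-m}]_Y$. By~\eqref{eq:fine} and~\eqref{eq:coarse},
\[
[R_n]_W\le\sum_{1\le j<m}2^{j-1}4^{m-j+1}\eta^2+\sum_{j\ge m}2^{j-1}(4/9)^{j-m}\eta^2\le\big(2\cdot4^m+\tfrac92\cdot2^m\big)\eta^2\le7\eta^{4/3}.
\]
The noise $W$ is $(\eps,\delta)$-private, so every test function satisfies $\E\Delta_0u(W)\le a\,\E u(W)+\delta$. Also, $2^n\Delta_nu\to\partial_vu$ pointwise and boundedly. Consequently,
\[
\E\,\partial_vu(W)\le a\,\E u(W)+\delta+7\eta^{1/3}\big(a\,\E u(W)+2\delta\big)\le\kappa\,\big(\eps\,\E u(W)+\delta\big),
\]
where $\kappa=(a/\eps)(1+14\eta^{1/3})$. Thus $\kappa W$ is $(\eps,\delta)$-smooth. Its weights sum to $\kappa(1+10r)\le1+C(\eps+\delta)^{1/3}$.

\emph{Step 3: the case $\eta>1/4$.} Here $\eps+\delta>1/16$, so it suffices to find weights whose sum is bounded by a universal constant. Put $\theta=1/(1+\cosh\eps)$ and $B=I-\theta(I+\tau_{v/2})$. By Lemma~\ref{lem:product}(b), $B$ is $(\tanh(\eps/2),2\delta)$-bounded under $X/2$. Since $\Delta_1(I-B)=\theta\Delta_0$,
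\[
\Delta_1=\theta\Delta_0\sum_{i=0}^5B^i+\Delta_1B^6.
\]
Let $X_0,\dots,X_7$ be independent copies of $X$. By Lemma~\ref{lem:product}(a), $\Delta_1$ is $(a',C_1\delta)$-bounded under $X_0+(X_1+\dots+X_7)/2$. Here $C_1\ge1$ is universal for $\eps,\delta\le1$, and
\[
a'\le a\Big(\frac{\theta}{1-\tanh(\eps/2)}+\tanh^6(\eps/2)\Big)=a\Big(\frac1{1+e^{-\eps}}+\tanh^6(\eps/2)\Big)\le\tfrac34a.
\]
Hence $2X_0+X_1+\dots+X_7$ is $(\log(1+\frac34a),C_1\delta)$-private.

Repeat this construction twelve times, and set $\delta_0=C_1^{-12}/16$. The result is $(\eps',\delta')$-private, where $\eps'\le\eps$, $e^{\eps'}-1\le(3/4)^{12}(e-1)\le1/16$ and $\delta'=C_1^{12}\delta\le1/16$. Steps~1 and~2 apply to it and produce an $(\eps',\delta')$-smooth combination with bounded total weight. Multiplying this combination by $C_1^{12}$ makes it $(\eps,\delta)$-smooth. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

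Let $t=\eps/(e^\eps-1)$, so that $e^{-\eps}\le t\le1$. By Theorem~\ref{thm:duality}, $\gamma^\star$ is $(\eps,t\delta)$-smooth, and by Observation~\ref{obs:smooth} it is $(\eps,\delta)$-private. Lemma~\ref{lem:dual} gives
\[
\HH(\gamma^\star)=\DD(\eps,t\delta)\le\DD(t\eps,t\delta)\le\DD(\eps,\delta)+d\eps.
\]

For the lower bound, let $X$ be private, and let $c$ be normalized with $\E c(X)<\infty$. Then $X$ has a finite mean. Take $W=\sum_iw_iX_i$ from Proposition~\ref{prop:linear}, and put $s=\sum_iw_i$. The loss $c(\cdot/s)+d\log s$ is normalized. By Proposition~\ref{prop:weak} and Jensen's inequality,
\[
\DD(\eps,\delta)\le\E c(W/s)+d\log s\le\E c(X)+Cd\,(\eps+\delta)^{1/3}.
\]
The statement about scales follows by dividing by $d$ and exponentiating. \qed

\subsection{Proof of Corollary~\ref{cor:norm}}

The lower bound follows from Theorem~\ref{thm:main} and~\eqref{eq:compare}.

For the upper bound, let $X\sim\gamma^\star=\gamma_\lambda$ and $\Psi=\eps\psi_\lambda$. The function in~\eqref{eq:dilate} is concave in $t$, and its second derivative at $t=1$ is $\operatorname{Var}\Psi(X)-d$. Hence $\operatorname{Var}\Psi(X)\le d$; this argument is that of \citet{FMW16}.

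Put $s=d^{2/3}$, $m=\E\Psi(X)+s$ and $B=\{\Psi\le m\}$. The set $B$ is compact, convex and symmetric. It has positive probability and thus non-empty interior. By~\eqref{eq:entropy}, $\vol B\le Z(\lambda)e^m=e^{\HH(\gamma^\star)+s}$. Convexity and $\Psi(0)=0$ imply $\|x\|_B\le\max\{1,\Psi(x)/m\}$. Using $(y-s)_+\le y^2/(4s)$, we obtain
\[
\E\|X\|_B\le1+\frac{\E(\Psi(X)-m)_+}{m}\le1+\frac d{4s^2}.
\]
The unit ball of the norm $\|\cdot\|=(\vol B)^{1/d}\|\cdot\|_B$ has volume $1$, and $\E\|X\|\le\exp(\HH(\gamma^\star)/d+2d^{-1/3})$. Now apply Theorem~\ref{thm:main}. \qed

\subsection{Proof of Observation~\ref{obs:dependent}}

For $\xi\in(0,1-\eps)$, choose a probability measure $w$ on $\Phi$ that is $(\xi,0)$-private. On $\R^d$, take a density proportional to $\exp(-\xi|\phi|/\max_{v\in S}|v|)$. For finite $S$, take the law of $\sum_{v\in S}n_vv$ with independent integers $n_v$ such that $\mathbb P[n_v=n]\propto e^{-\xi|n|}$.

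Integrating the assumed inequality against $w$ shows that $\bar\gamma=\int\gamma(\cdot\mid\phi)\dd w(\phi)$ is $(\eps+\xi,\delta)$-private. The worst-case loss is at least $\int c\dd\bar\gamma$, to which Theorem~\ref{thm:main} applies. By Lemma~\ref{lem:dual}, $\DD(\eps+\xi,\delta)\ge\DD(\eps,\delta)-d\log(1+\xi/\eps)$. Let $\xi\to0$. \qed

\section{Proofs of Section~\ref{sec:dual}}

\subsection{Proof of Proposition~\ref{prop:inexact}}

Privacy is~\eqref{eq:shift} with $t=1$. Let $X\sim\gamma_\lambda$ and $s=\eps\,\E\psi_\lambda(X)+\delta\lambda(S)-d$, so that $\HH(\gamma_\lambda)=J(\lambda)+s$. The sum of the last two terms in~\eqref{eq:dilate} is convex in $t$, with derivative $-(d+s)$ at $t=1$. For $0<r\le1/2$, we therefore have
\[
\xi\ge J((1-r)\lambda)-J(\lambda)\ge d\log(1-r)+r(d+s)\ge rs-dr^2.
\]
The choice $r=\sqrt{\xi/d}$ gives $s\le2\sqrt{d\xi}$. \qed

\subsection{Proof of Theorem~\ref{thm:polytope}}

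Let $K=\conv\{\pm v_1,\dots,\pm v_N\}$ attain $\vol_N(S)$. The boundary of a full-dimensional symmetric polytope can be triangulated without new vertices. Joining the pieces to the origin divides the polytope into simplices, each spanned by the origin and $d$ linearly independent vertices.

\emph{Lower bound.} Take $\lambda=A\sum_i(\iota_{v_i}+\iota_{-v_i})$ with $A=\log(5/4)/\eps$. Consider a simplex of $K$ with non-zero vertices $z_1,\dots,z_d$. For $t\in[0,A]^d$, the point $\sum_jt_jz_j$ lies in the cone over this simplex, and $\psi_\lambda$ is at most $\sum_jt_j$ there. The cones have disjoint interiors, and the numbers $|\det(z_1,\dots,z_d)|$ sum to $d!\vol K$. Hence
\[
Z(\lambda)\ge d!\vol K\cdot\Big(\frac{1-e^{-\eps A}}{\eps}\Big)^d=\frac{d!\vol K}{(5\eps)^d}.
\]
Since $N\le2d\eps/\delta$, we have $\delta\lambda(S)=2N\delta A\le4d\log(5/4)$. The bound follows because $\frac15(\frac45)^4>\frac1{13}$.

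\emph{Upper bound.} We use a leave-one-out argument similar to that of the scenario approach \citep{CC05}. Fix $v\in S$, and divide $K'=\conv(K\cup\{\pm v\})$ into simplices as above. Each simplex uses $d$ of the $N+1$ generating pairs. Some pair is thus used by simplices of total volume at most $\frac d{N+1}\vol K'$. The remaining simplices lie in the convex hull of the other $N$ pairs, whose volume is at most $\vol K$. Therefore
\begin{equation}\label{eq:growth}
\frac{\vol K'-\vol K}{\vol K}\le\frac d{N+1-d}\le\frac\delta\eps.
\end{equation}

For a facet $F$ of $K$, let $\langle y_F,x\rangle=1$ be its equation, and put $p_F=\vol\conv(F\cup\{0\})/\vol K$. The pyramids $\conv(F\cup\{v\})$ with $\langle y_F,v\rangle>1$ lie in $K'$. Their interiors are disjoint from each other and from $K$, and their volumes are $p_F(\langle y_F,v\rangle-1)\vol K$. So~\eqref{eq:growth} gives $\sum_Fp_F(\langle y_F,v\rangle-1)_+\le\delta/\eps$.

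Let $X$ have the density $p(x)=\eps^de^{-\eps\|x\|_K}/(d!\vol K)$. The cone over $F$ has probability $p_F$, and $-\partial_vp=\eps\langle y_F,v\rangle p$ in its interior. Hence $p$ satisfies~\eqref{eq:density}, and integration by parts shows that $X$ is $(\eps,\delta)$-smooth. By Proposition~\ref{prop:weak},
\[
\DD(\eps,\delta)\le\HH(X)=d+\log(d!\vol K/\eps^d).
\]
This is the claimed upper bound. \qed

\section{Proofs of Section~\ref{sec:mse}}

\subsection{Proof of Theorem~\ref{thm:mse}}

We use the slicing theorem of \citet{KL25}, in the form for densities that follows by \citet{B88}. It states that there is a universal constant $L$ such that $(\sup g)^{1/k}(\det\Cov g)^{1/(2k)}\le L$ for every $k$ and every even log-concave probability density $g$ on $\R^k$. Since $h(g)\ge-\log\sup g$, it implies
\begin{equation}\label{eq:slicing}
(\det\Cov g)^{1/k}\le L^2e^{2h(g)/k}.
\end{equation}
The budget noise of an invariant maximizer is even, because $S=-S$.

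\emph{Part (a).} Combine~\eqref{eq:slicing}, Theorem~\ref{thm:main} and the first inequality in~\eqref{eq:compare}.

\emph{Part (b).} The eigenspaces of $\Cov\gamma^\star$ are invariant under the group, so this matrix is a multiple of the identity. For every private $X$ with finite second moment, part~(a) and the inequality of arithmetic and geometric means give
\[
\int|x|^2\dd\gamma^\star=d\,(\det\Cov\gamma^\star)^{1/d}\le Cd\,(\det\Cov X)^{1/d}\le C\,\E|X|^2.
\]

\emph{Part (c), lower bound.} If $X$ is private for $S$, then $\pi_EX$ is private for $\pi_ES$. Theorem~\ref{thm:main} and~\eqref{eq:compare}, applied in $E$, give $\E|\pi_EX|^2\ge V(E)/C$. Sum over mutually orthogonal subspaces.

\emph{Part (c), upper bound.} Let $X$ minimize $\E|X|^2$ among $(\eps,\delta)$-smooth noises, and call the minimum $Q$. A minimizer exists because bounded second moments imply tightness, smoothness passes to weak limits, and the second moment is lower semicontinuous. It is centered, since translation preserves smoothness. By Observation~\ref{obs:smooth}, $2X$ is $(\eps,\delta)$-private, so $\mathrm{MSE}(\eps,\delta)\le4Q$.

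We claim that if $\Cov X\succeq mI$ on a $k$-dimensional subspace $E$, where $m>0$, then
\begin{equation}\label{eq:block}
V(E)\ge\frac{(km)^3}{32e^2L^2Q^2}.
\end{equation}
Let $W$ be the budget noise of an invariant maximizer of~\eqref{eq:D} for $\pi_ES$, independent of $X$. Let $s_1\le\dots\le s_k$ be the eigenvalues of its covariance. Fix $i\le k$, let $F\subseteq E$ be spanned by the first $i$ eigenvectors, and put $\alpha=im/(4Q)$. Then $0<\alpha\le1/4$. Consider
\[
\hat X=\frac{\pi_FW}{\alpha}+\frac{\pi_{F^\perp}X}{1-\alpha}.
\]
Split $\partial_v$ into the derivatives along $\pi_Fv$ and $\pi_{F^\perp}v$, and in each case condition on the other summand. Observation~\ref{obs:smooth} bounds the two contributions to $\E\,\partial_vu(\hat X)$ by $\alpha$ and $1-\alpha$ times $\eps\,\E u(\hat X)+\delta$. Thus $\hat X$ is $(\eps,\delta)$-smooth. The minimality of $Q$ now gives
\[
Q\le\frac{is_i}{\alpha^2}+\frac{Q-im}{(1-\alpha)^2}=\frac{is_i}{\alpha^2}+\frac{1-4\alpha}{(1-\alpha)^2}\,Q\le\frac{is_i}{\alpha^2}+(1-2\alpha)Q.
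\]
Hence $s_i\ge i^2m^3/(32Q^2)$. Since $k!\ge(k/e)^k$, the geometric mean of the $s_i$ is at least $k^2m^3/(32e^2Q^2)$. By~\eqref{eq:slicing} and Theorem~\ref{thm:duality}, it is at most $L^2V(E)/k$. This proves~\eqref{eq:block}.

Finally, order the eigenvalues of $\Cov X$ decreasingly, and let $n=\lfloor\log_2d\rfloor+1$. For $j=1,\dots,n$, let $E_j$ be spanned by the eigenvectors with indices in $[2^{j-1},2^j)$. Let $k_j$ be its dimension and $m_j$ the least of the corresponding eigenvalues. The eigenvalues of block $j+1$ sum to at most $2k_jm_j$, and the first block contributes $k_1m_1$. Thus $Q\le3\sum_jk_jm_j$. By~\eqref{eq:block}, which is trivial for $m=0$, and H\"older's inequality,
\[
V^\star\ge\sum_{j=1}^n\frac{(k_jm_j)^3}{32e^2L^2Q^2}\ge\frac{(Q/3)^3}{32e^2L^2Q^2n^2}.
\]
Therefore $Q\le Cn^2V^\star$, which completes the proof. \qed

\end{document}
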